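\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}

\title{Semantic Prefix Deduplication\\via Shared Continuations:\\
Beyond Pairwise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work on KV cache compression~\cite{mag} proposes to use a language model's
own probabilities to recognize equivalent prefixes across sessions. The trie metric
offered for this task sees only literal common prefixes. The error made by replacing
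one cache with another is the total variation distance between the continuations
they generate. For $m$ sessions and a horizon of $n$ tokens, estimating it pair by
pair takes order $m^2n$ model calls.

We show that the quadratic cost is avoidable for every autoregressive model and
every vocabulary. All $\binom m2$ distances, at all horizons up to $n$, can be
estimated to within any fixed $\varepsilon$ using
$m\,n^{1+o(1)}\operatorname{polylog}m$ calls in total, with no preprocessing. The
algorithm passes sampled continuations along a sparse random graph of sessions, and
uses a conservation law on the trie to certify which pairs it has measured correctly.
It yields a deduplication with at most the optimal number of caches, at the price of
$2\varepsilon$ in the error tolerance.

The bound is nearly optimal, since $mn/3$ calls are necessary. We also prove that
the cost returns to $\Omega(m^2)$ if only complete sequences can be sampled and
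scored, or if total variation is replaced by symmetrized relative entropy.
\end{abstract}

\tableofcontents

\section{Introduction}

A language-model server holds a KV cache for each open session. If two sessions
begin with the same tokens, the common part is stored once~\cite{vllm}. If they
contain different tokens that make the model behave in the same way, both caches
are kept, although either would do.

Magarshak~\cite{mag} proposes to remove this second kind of redundancy. The first
layer of that paper's architecture, probabilistic prefix deduplication, is meant to
find equivalent sessions from the \emph{probabilistic language trie}, the tree of
token sequences labelled by next-token probabilities. We determine, up to
subpolynomial factors, how many model calls this goal requires.

\paragraph{The gap the trie metric leaves.}
The criterion of~\cite{mag} is $-\log_2P(s\wedge s')$, where $s\wedge s'$ is the
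longest common prefix. It is zero whenever $s$ and $s'$ differ in their first token,
whatever the model does after them. To learn whether two prefixes are
interchangeable, one must compare the subtries \emph{below} them. One comparison is
cheap, but there are $\binom m2$ pairs, and the only duplicate may be any one of them.

\paragraph{This paper.}
We prove the following.
\begin{enumerate}[leftmargin=2em]
\item \textbf{The deduplication bound} (Theorem~\ref{thm:main}): all pairwise total
variation distances can be estimated with $n^{1+o(1)}\operatorname{polylog}m$ calls
per session, amortized. Nothing is assumed about the entropy, memory or smoothness
of the model, or about how the sessions cluster.
\item \textbf{Optimal storage} (Corollary~\ref{cor:storage}): the same calls suffice
to match the best possible choice of representative caches, up to a small additive
error.
\item \textbf{Tightness} (Section~\ref{sec:tight}): the exponents of $m$ and $n$ are
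optimal. Without access to the interior of the trie, or with relative entropy as the
criterion, a quadratic number of operations is necessary.
\end{enumerate}

\paragraph{Why the trie helps.}
Passing samples along a sparse random graph measures most pairs accurately. This
alone is not enough, because a rare duplicate is just the kind of pair that gets
missed. The trie supplies a check. Each pair has a probability distribution on trie
nodes that describes where its two continuations part. Once nearly all of that unit
mass has been accounted for, the pair's estimate is certified. We retire the
certified pairs and draw a new graph from the rest.

\paragraph{Organization.}
Section~\ref{sec:background} fixes the model. Section~\ref{sec:bound} states the
main theorem and proves the lower bounds. Sections~\ref{sec:share}
and~\ref{sec:sweep} build the two layers of the algorithm, and
Section~\ref{sec:compose} combines them. Sections~\ref{sec:practical}--\ref{sec:discussion}
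cover implementation, earlier work and open problems.

\section{Background}\label{sec:background}

\subsection{Sessions and Model Calls}

Let $V$ be a finite vocabulary. A \emph{node} is a string $u\in V^{\le n}$. For a
session $i\in[m]$, let $P_i(u)$ be the probability that the model's continuation of
session $i$ begins with $u$. Write $P_i(v\mid u)$ for the probability that $v$
follows $u$.

\begin{definition}[Model call]
A \emph{call} $(i,u)$, with $|u|<n$, returns the next-token distribution
$(P_i(a\mid u))_{a\in V}$. Calls are the only source of information about the
sessions, and every call is counted.
\end{definition}

Thus sampling $\ell$ tokens after $u$, or scoring a given string of $\ell$ tokens,
takes $\ell$ calls. Sampling also reveals the score.

\begin{definition}[Continuation distance]
For $1\le t\le n$, let
\[
D_t(i,j)=\frac12\sum_{|u|=t}|P_i(u)-P_j(u)|=1-\sum_{|u|=t}\min\{P_i(u),P_j(u)\}.
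\]
\end{definition}

If session $i$ is served from the cache of session $j$, then $D_t(i,j)$ is exactly
the largest change in the probability of an event concerning the next $t$ generated
tokens.

\subsection{Pairwise Comparison: The State of the Art}

Since $D_n(i,j)=\E_{x\sim P_i}(1-P_j(x)/P_i(x))_+$, one distance can be estimated
with $O(n/\varepsilon^2)$ calls; see~\cite{cr,price}. Doing this for every pair
costs $O(m^2n\log m/\varepsilon^2)$.

The usual way to avoid pairwise comparison is MinHash, or correlated
sampling~\cite{broder,kt,dms}. Applied directly to whole continuations, it examines
exponentially many strings. Applied token by token, it loses track of close pairs.
For example, take independent bits with means $1/2$ and $1/2+\delta/\sqrt n$.
Pinsker's inequality gives $D_n\le\sqrt2\,\delta$, but token-by-token coupling keeps
the two strings equal with probability at most $e^{-\delta\sqrt n}$. We know of no
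published bound that is subquadratic in $m$ and polynomial in $n$.

\section{The Deduplication Bound}\label{sec:bound}

\subsection{Setup and Notation}

Throughout, $m,n\ge2$, and relative entropy is measured in nats. For a pair
$e=\{i,j\}$ write $D_t(e)=D_t(i,j)$ and
\[
c_e(u)=\min\{P_i(u),P_j(u)\},\qquad
q_e(v\mid u)=\min\{P_i(v\mid u),P_j(v\mid u)\}.
\]
Fix $\eta\in(0,1)$. A node $u$ is \emph{regular} for $e$ if every prefix $w$ of $u$,
including $u$ itself, satisfies $c_e(w)\ge\eta\max\{P_i(w),P_j(w)\}>0$.

\subsection{The Split Lemma}

\begin{definition}[Split law]
Let $\nu_e(u)=c_e(u)-\sum_{a\in V}c_e(ua)$ if $|u|<n$, and $\nu_e(u)=c_e(u)$ if $|u|=n$.
\end{definition}

This is the law of the longest common prefix of two continuations that are coupled
to agree for as long as possible~\cite{vollering}. We need only the following
elementary properties.

\begin{lemma}[Conservation of split mass]\label{lem:split}
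The function $\nu_e$ is a probability distribution on nodes, and:
\begin{enumerate}[label=(\alph*)]
\item the nodes extending $w$, including $w$, have total mass $c_e(w)$;
\item the nodes of length less than $t$ have total mass $D_t(e)$;
\item the nodes that are not regular have total mass at most $2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A sum of minima is at most the minimum of the sums, so $\nu_e\ge0$. The sum in~(a)
telescopes, and at the root it equals $1$. Summing~(a) over $|w|=t$ gives~(b).
The minimal irregular nodes form an antichain $W$. By~(a), the mass in~(c) is
$\sum_{w\in W}c_e(w)\le\eta\sum_{w\in W}(P_i(w)+P_j(w))\le2\eta$.
\end{proof}

\subsection{The Main Bound}

\begin{theorem}[All distances from almost linearly many calls]\label{thm:main}
Let $\varepsilon,\beta\in(0,1/2]$ and let $d\ge1$ be an integer. There is a randomized
algorithm that, with probability at least $1-\beta$, estimates $D_t(i,j)$ to within
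$\varepsilon$ simultaneously for all $i,j\in[m]$ and all $t\le n$. Its expected
number of calls is
\[
O\!\left(m\,n^{1+2/d}\;d^3\,(7/\varepsilon)^{2d+3}\,\log^3m\,\log\frac{mn}{\beta}\right),
\]
with an absolute implied constant. For $d=\lceil\sqrt{\ln n/\ln(7/\varepsilon)}\rceil$
this is at most
\[
mn\cdot e^{4\sqrt{\ln n\,\ln(7/\varepsilon)}}\cdot\varepsilon^{-5}
\operatorname{polylog}(mn/\beta).
\]
\end{theorem}

The proof occupies Sections~\ref{sec:share}--\ref{sec:compose}. For its consequence
for storage, call $R\subseteq[m]$ a \emph{$\delta$-cover} if every session is within
$D_n$-distance $\delta$ of a member of $R$. Let $\mathrm{OPT}_\delta$ be the least
size of a $\delta$-cover.

\begin{corollary}[Optimal storage]\label{cor:storage}
When the estimates are accurate, they determine, for every $\delta$ and without
further calls, a $(\delta+2\varepsilon)$-cover of size at most $\mathrm{OPT}_\delta$.
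A $(2\delta+2\varepsilon)$-cover of size at most $\mathrm{OPT}_\delta$ can be found
from them in time $O(m^2)$.
\end{corollary}

\begin{proof}
For the first claim, find by exhaustive search a smallest cover of estimated radius
$\delta+\varepsilon$. Every true $\delta$-cover is a candidate. For the second,
greedily choose a maximal set whose pairwise estimates exceed $2\delta+\varepsilon$.
Its true distances exceed $2\delta$, so no two of its members share a representative
in a $\delta$-cover. Maximality gives the stated radius.
\end{proof}

\subsection{Tightness of the Bound}\label{sec:tight}

The following bounds hold for randomized algorithms with error probability at most $1/3$.

\begin{proposition}[Linear lower bound]
Deciding whether all distances $D_n(i,j)$ are $0$ or some distance is $1$ requires
$mn/3$ expected calls, even for $V=\{0,1\}$.
\end{proposition}

\begin{proof}
Let every session always emit $0$. Changing the answer to one call $(i,0^t)$, with
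$0\le t<n$, so that $1$ is emitted there creates a distance of $1$. The runs on the
two instances agree until that call is made. On the first instance, each of these
$mn$ calls must therefore be made with probability at least $1/3$.
\end{proof}

\begin{proposition}[The trie is necessary]\label{prop:flat}
Let $V=\{0,1\}$ and $n\ge13\log_2m$. Suppose that the only operations are to draw a
complete string from some $P_i$, and to obtain $P_i(x)$ for a complete string $x$.
Deciding whether all pairs have distance $1$ or some pair has distance $0$ requires
$\Omega(m^2)$ operations in the worst case.
\end{proposition}

\begin{proof}
Give each session a list of $s=m^5$ independent uniform strings, and let $P_i$ be the
law of a uniformly chosen entry. In the second case, a uniformly random pair of
sessions uses one common list. All list entries are distinct with probability at
least $1-1/m$, and then the promise holds.

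Consider an algorithm with $q\le m^2$ operations. In an ideal experiment, each draw
returns a fresh uniform string, and the score of $x$ under $i$ is $1/s$ if $x$ has
been drawn from $i$ and $0$ otherwise. Couple either case to this experiment by
revealing list entries only when they are drawn. Apart from coinciding entries, the
runs can differ only if
\begin{enumerate}[label=(\roman*)]
\item a list position is drawn twice;
\item a scored string equals an entry not yet revealed; or
\item a string drawn from one member of the planted pair is scored under the other.
\end{enumerate}
The first two events have probability at most $q^2/s+qms2^{-n}=O(1/m)$. The ideal run
is independent of the planted pair, and when its draws are distinct each score tests
at most one pair. The two cases are therefore distinguished with advantage at most
$q/\binom m2+O(1/m)$.
\end{proof}

One might instead measure distance by coding cost, through
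$J(i,j)=\KL(P_i\|P_j)+\KL(P_j\|P_i)$. Then even full access to the trie does not
remove the quadratic cost.

\begin{proposition}[Relative entropy is quadratic]
Let $m\ge3$, $n=2$ and $|V|=\binom m2$. Deciding whether all pairs have $J\ge m$ or
some pair has $J=O(\log m/m)$ requires $\frac13\binom m2$ expected calls.
\end{proposition}

\begin{proof}
Put $T=m^3$. In every session, the first token is a uniform pair $f=\{a,b\}$ with
$a<b$. The second is a bit, with mean $1/2$ in session $a$, mean $e^{-T}$ in session
$b$, and mean $1/T$ in all others. Node $f$ alone contributes at least
$(T/2-\ln2)/\binom m2\ge m$ to $J(a,b)$.

Now change the answer to the single call $(b,f)$ to mean $1/T$. Sessions $a$ and $b$
differ at fewer than $2m$ nodes, and at each of them one of the two means is $1/T$.
Bits with means $x,y$ have $J=(x-y)\ln\frac{x(1-y)}{y(1-x)}$, which is $O(\log T)$
for $x=1/T$ and $y\in\{1/2,e^{-T}\}$. Hence $J(a,b)=O(\log m/m)$. On the unchanged
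instance, each of these $\binom m2$ calls must be made with probability at least $1/3$.
\end{proof}

\section{Layer 1: Sharing Samples Across Sessions}\label{sec:share}

Fix a nonempty set $\cE$ of pairs, those not yet measured, and a rate $p\in(0,1]$.
Let $\deg(i)$ be the number of pairs in $\cE$ that contain $i$.

\subsection{The Sharing Step}

The step takes a node $u$, a length $\ell\ge0$ and a nonempty set $C$ of sessions.
For $i\in C$ write $Q_i$ for the distribution $P_i(\cdot\mid u)$ on $V^\ell$.

\begin{definition}[Sharing step]
Choose a \emph{hub} $h\in C$ uniformly. Independently, form a graph $G$ on $C$ by
keeping each pair of $\cE$ inside $C$ independently with probability $p$. For
$v\in V^\ell$ and $y>0$, let
\[
A(v,y)=\{i\in C:Q_i(v)\ge y\}.
\]
Divide this set into nonempty \emph{parts}. If $y\le2Q_h(v)$, it is left whole.
Otherwise its parts are the connected components of the induced graph $G[A(v,y)]$.

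Given $h$ and $G$, draw a Poisson process of unit intensity on the triples $(v,y,K)$
with $K$ a part of $A(v,y)$, using Lebesgue measure in $y$ and counting measure in
$v$ and $K$. For each point, output $(v,K)$.
\end{definition}

The process can be sampled without knowing the sets $A(v,y)$ in advance.

\begin{lemma}[Cost of sharing]\label{lem:cost}
The step can be carried out with
$O(\ell\log m)\sum_{i\in C}(1+p\deg(i))$ expected calls. Every member of an output
$(v,K)$ has then scored $v$.
\end{lemma}

\begin{proof}
For the region $y\le2Q_h(v)$, draw a Poisson number of points with mean $2$. Each
has $v\sim Q_h$ and $y$ uniform in $(0,2Q_h(v))$. Score each $v$ under all of $C$.
This gives unit intensity on the region, at expected cost $2\ell|C|$.

For the other region, put $\vol(i)=1+\deg_G(i)$ and extend $\vol$ additively to sets.
Each $i\in C$ draws a Poisson number of points with mean $1$, each with $v\sim Q_i$
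and $y$ uniform in $(0,Q_i(v))$. Score $v$ under $h$, and discard the point if
$y\le2Q_h(v)$. Otherwise draw $U$ uniformly from $(0,1)$, and search the component
$K$ of $i$ in $G[A(v,y)]$, testing a neighbor's membership by scoring $v$. Abort as
soon as the members found have volume greater than $\vol(i)/U$. If the search
finishes, output $(v,K)$.

The search finishes with probability $\vol(i)/\vol(K)$. These probabilities sum to
$1$ over $i\in K$, so thinning and superposition give the required Poisson process.
The number of scores in one search is at most the volume of the vertices whose
neighbors are scanned, and hence at most $\min\{m^2,\vol(i)/U\}$. This has
expectation at most $\vol(i)(1+2\ln m)$. Finally, $\E\vol(i)\le1+p\deg(i)$.
\end{proof}

\subsection{The Overlap That Is Lost}

\begin{proposition}[Sharing guarantee]\label{prop:share}
The sharing step has the following properties.
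\begin{enumerate}[label=(\alph*)]
\item For $i\in C$ and $v\in V^\ell$, the expected number of outputs $(v,K)$ with
$i\in K$ is $Q_i(v)$.
\item Let $e\in\cE$ with $e\subseteq C$. Given $h$ and $G$, the outputs containing $e$
form a Poisson process whose mean $q'_e(v)$ at $v$ is at most $q_e(v\mid u)$.
Equality holds if $p=1$.
\item For every distribution $\mu$ on $V^\ell$,
\[
\E\sum_{e\in\cE,\ e\subseteq C}\ \sum_v\bigl(q_e(v\mid u)-q'_e(v)\bigr)
\le\frac4p\sum_{i\in C}\KL(Q_i\|\mu).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Session $i$ lies in exactly one part when $y\le Q_i(v)$, and in none otherwise. A
pair $e$ can lie in a part only when $y\le q_e(v\mid u)$, and it then does so if it is
an edge of $G$. This proves (a) and (b). It also shows that the left side of~(c) is
the integral over $(v,y)$ of the expected number of pairs of $\cE$ inside $A(v,y)$
whose ends lie in different parts.

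\textbf{Step 1: A fixed point.}
Fix $h$ and $(v,y)$ with $y>2Q_h(v)$, and let $A=A(v,y)$. We use the sampling argument
of Karger, Klein and Tarjan~\cite{kkt}. Reveal the pairs of $\cE$ inside $A$ in a
fixed order. Call a pair \emph{open} if the pairs kept before it do not connect its
ends. Each open pair is kept with probability $p$, and the kept open pairs form a
forest on $A$. The expected number of open pairs is therefore at most $|A|/p$. Every
pair whose ends are finally disconnected was open.

\textbf{Step 2: Integration.}
Nothing is lost where $y\le2Q_h(v)$. For fixed $h$, the expected loss is thus at most
\[
\frac1p\sum_{i\in C}\sum_v\bigl(Q_i(v)-2Q_h(v)\bigr)_+
\le\frac2p\sum_{i\in C}\bigl\|\sqrt{Q_i}-\sqrt{Q_h}\bigr\|_2^2,
\]
because $2(\sqrt a-\sqrt b)^2-(a-2b)=(\sqrt a-2\sqrt b)^2\ge0$. For any vectors $x_i$
and $z$, we have $|C|^{-1}\sum_{i,h}\|x_i-x_h\|^2\le2\sum_i\|x_i-z\|^2$. Average over
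$h$, take $z=\sqrt\mu$, and use the standard inequality
$\|\sqrt{Q_i}-\sqrt\mu\|_2^2\le\KL(Q_i\|\mu)$.
\end{proof}

The factor $2$ in the hub's region makes the loss quadratic in the Hellinger distance.
This will let us add up the losses along the horizon by the chain rule.

\section{Layer 2: Sweeping the Trie}\label{sec:sweep}

The split law of a pair may lie at any depth, so we need shared samples at every
depth. Sampling each depth from the root costs order $n^2$ calls per session.
Extending samples one token at a time loses close pairs, as in
Section~\ref{sec:background}. We reach every depth in $d$ steps instead.

\subsection{The Sweep}

Put
\[
B=\lceil(n+1)^{1/d}\rceil,\qquad L_k=B^{d-k}\quad(0\le k\le d),\qquad\Gamma=\eta^{-d}.
\]
A node is a \emph{$k$-node} if $L_k$ divides its length. The root is the only
$0$-node, and every node is a $d$-node. Let $w^{(k)}$ be the longest prefix of $w$
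that is a $k$-node. For $k\ge1$, every $k$-node has a unique form $uv$ in which $u$
is a $(k-1)$-node and $|v|=bL_k$ with $0\le b<B$.

\begin{definition}[Sweep]
A \emph{record} consists of a node and a set of sessions. Level $0$ has the single
record $(\text{root},[m])$. For $k=1,\dots,d$, each record $(u,C)$ of level $k-1$,
and each $b\in\{0,\dots,B-1\}$ with $|u|+bL_k\le n$, run an independent sharing step
with length $bL_k$. Each output $(v,K)$ becomes a child record $(uv,K)$ of level $k$.
Finally, for each record $(u,C)$ of level $d$ with $|u|<n$, call $(i,u)$ for all
$i\in C$. Records are counted with multiplicity.
\end{definition}

We use the following observation twice. For fixed $k$ and $b$, steps that start at
different depths cover disjoint sets of token positions, since $bL_k<L_{k-1}$.

\begin{lemma}[Load of a sweep]\label{lem:load}
For every $k$-node $w$, the expected number of level-$k$ records at $w$ that contain
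$i$ is $P_i(w)$. A sweep makes $O\bigl(dBn(m+p|\cE|)\log m\bigr)$ expected calls.
\end{lemma}

\begin{proof}
The first claim follows by induction from Proposition~\ref{prop:share}(a). So at
each level and each depth of that level, a session lies in one record in expectation.
For fixed $k$ and $b$, the step lengths sum to at most $n$ over the starting depths.
By Lemma~\ref{lem:cost}, these steps cost $O(n\log m)\sum_i(1+p\deg(i))$ in total.
There are at most $dB$ choices of $(k,b)$. The final calls add $mn$.
\end{proof}

\subsection{The Estimator and Its Error}

Write $w^{(k)}=w^{(k-1)}v_k$, and define
\[
r_e(w)=\prod_{k=1}^d q_e\bigl(v_k\mid w^{(k-1)}\bigr).
\]
If no overlap were lost, this would be the expected number of final records at $w$
that contain $e$.

\begin{lemma}[Bounded weights]\label{lem:weight}
If $w$ is regular for $e$, then $0<c_e(w)\le\Gamma\,r_e(w)$.
\end{lemma}

\begin{proof}
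Let $e=\{i,j\}$, and let $a$ and $b$ be the conditional probabilities of $v_k$ under
$i$ and $j$. The ratio $a/b$ is a quotient of two numbers in $[\eta,1/\eta]$, so
$\min\{a,b\}\ge\eta\sqrt{ab}$. Multiplying over $k$ gives
$r_e(w)\ge\eta^d\sqrt{P_i(w)P_j(w)}\ge\eta^dc_e(w)$.
\end{proof}

\begin{definition}[Observed split mass]
For $e\in\cE$ and $1\le t\le n+1$, let $Z_{e,t}$ be the sum of $\nu_e(u)/r_e(u)$ over
all level-$d$ records $(u,C)$ such that $e\subseteq C$, $|u|<t$, and $u$ is regular
for $e$. Put $z_{e,t}=\E Z_{e,t}$.
\end{definition}

Both members of $e$ have been called at every proper prefix of $u$, and at $u$ itself
if $|u|<n$. Hence all the $Z_{e,t}$ can be computed without further calls.

\begin{theorem}[Sweep guarantee]\label{thm:sweep}
Let $p=\min\{1,\;4dB\Gamma m\ln m/(\eta|\cE|)\}$. Then:
\begin{enumerate}[label=(\alph*)]
\item for all $e\in\cE$ and $t\le n$, \ $0\le D_t(e)-z_{e,t}\le1-z_{e,n+1}$;
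\item at least half of the pairs in $\cE$ satisfy $z_{e,n+1}\ge1-4\eta$;
\item for all $e\in\cE$ and $t\le n+1$, \ $\E Z_{e,t}^2\le(d+1)\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $e$, and call a record that contains it an \emph{$e$-record}. Let $a_k(w)$ be the
expected number of level-$k$ $e$-records at $w$. Below, $uv$ always denotes the unique
decomposition of a $k$-node described above, so that
$r_e(uv)=r_e(u)q_e(v\mid u)$. By Proposition~\ref{prop:share}(b),
\begin{equation}\label{eq:loss}
\lambda_{e,k}(uv):=a_{k-1}(u)\,q_e(v\mid u)-a_k(uv)
=\E\sum_R\bigl(q_e(v\mid u)-q'_e(v)\bigr)\ge0.
\end{equation}
Here $R$ ranges over the level-$(k-1)$ $e$-records at $u$, and $q'_e$ belongs to the
step of length $|v|$ run from $R$. Induction gives $a_k\le r_e$.

\textbf{Part (a).}
We have $z_{e,t}=\sum_{|u|<t}\theta(u)\nu_e(u)$, where $\theta=a_d/r_e\in[0,1]$ on
regular nodes and $\theta=0$ elsewhere. By Lemma~\ref{lem:split},
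\[
0\le D_t(e)-z_{e,t}=\sum_{|u|<t}(1-\theta(u))\,\nu_e(u)
\le\sum_u(1-\theta(u))\,\nu_e(u)=1-z_{e,n+1}.
\]

\textbf{Part (b).}
For a $k$-node $w$, let $s_k(w)$ be the $\nu_e$-mass of the regular nodes $x$ with
$x^{(k)}=w$. Put $g_k(w)=s_k(w)/r_e(w)$, with $g_k(w)=0$ if $s_k(w)=0$. If
$s_k(w)>0$, then $w$ is regular and $s_k(w)\le c_e(w)$. Lemma~\ref{lem:weight} and the
definitions therefore give
\begin{equation}\label{eq:g}
g_k(w)\le\Gamma,\qquad\sum_ws_k(w)\le1,\qquad
g_{k-1}(u)=\sum_vq_e(v\mid u)\,g_k(uv).
\end{equation}
The last sum runs over all admissible lengths $|v|=bL_k$.

Set $F_{e,k}=\sum_wa_k(w)g_k(w)$. Then $F_{e,d}=z_{e,n+1}$, and $F_{e,0}\ge1-2\eta$ by
Lemma~\ref{lem:split}(c). From \eqref{eq:loss} and \eqref{eq:g},
\begin{equation}\label{eq:drop}
0\le F_{e,k-1}-F_{e,k}=\sum_w\lambda_{e,k}(w)g_k(w)\le\Gamma\sum_w\lambda_{e,k}(w).
\end{equation}
If $p=1$, every $\lambda_{e,k}$ vanishes and (b) follows.

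Otherwise let $M=\frac1m\sum_iP_i$. This mixture is used only in the analysis. Apply
Proposition~\ref{prop:share}(c) to each step that starts at $u$, with
$\mu=M(\cdot\mid u)$. With Lemma~\ref{lem:load}, this gives
\[
\sum_{e\in\cE}\sum_w\lambda_{e,k}(w)\le\frac4p\sum_{b=0}^{B-1}\sum_{i=1}^m
\ \sum_uP_i(u)\,\KL_{bL_k}\bigl(P_i(\cdot\mid u)\,\|\,M(\cdot\mid u)\bigr).
\]
Here $\KL_\ell$ compares the laws of the next $\ell$ tokens, and $u$ ranges over the
$(k-1)$-nodes with $P_i(u)>0$ and $|u|+bL_k\le n$. For fixed $b$, different depths
$|u|$ concern disjoint token positions. By the chain rule, the innermost sum is at
most $\KL_n(P_i\|M)$, and this is at most $\ln m$ because $M\ge P_i/m$. Summing
\eqref{eq:drop} over $e$ and $k$ now yields
\[
\sum_{e\in\cE}(F_{e,0}-F_{e,d})\le\frac{4dB\Gamma m\ln m}{p}=\eta|\cE|.
\]
The terms are nonnegative, so at least half of them are at most $2\eta$. This
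proves~(b).

\textbf{Part (c).}
It suffices to treat $t=n+1$. Define the \emph{value} of an $e$-record as the total
contribution of its level-$d$ descendants to $Z_{e,n+1}$. Condition on all records up
to level $k$. By downward induction, using Proposition~\ref{prop:share}(b)
and~\eqref{eq:g}, an $e$-record of level $k$ at $w$ has expected value at most
$g_k(w)$. The values of different level-$k$ records are conditionally independent.

Expand $Z_{e,n+1}^2$ as a sum over ordered pairs of level-$d$ records, and group the
terms by the last common ancestor of the two records. Suppose that this ancestor has
level $k$ and node $w$. If $k=d$, its group is the single term $g_d(w)^2$. If $k<d$,
its group is the sum, over ordered pairs of distinct children, of the product of
their values. Given the hubs and graphs of its steps, the children that contain $e$
form a Poisson process with mean at most $q_e(v\mid w)$ at $wv$. The second factorial
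moment measure of a Poisson process is the product of its intensity with itself. So
the group has conditional expectation at most
\[
\Bigl(\sum_vq_e(v\mid w)\,g_{k+1}(wv)\Bigr)^2=g_k(w)^2.
\]
Using $a_k\le r_e$ and \eqref{eq:g}, we conclude that
\[
\E Z_{e,n+1}^2\le\sum_{k=0}^d\sum_wa_k(w)g_k(w)^2
\le\sum_{k=0}^d\sum_ws_k(w)g_k(w)\le(d+1)\Gamma.\qedhere
\]
\end{proof}

\section{Composition and the Full Algorithm}\label{sec:compose}

\subsection{Certifying and Retiring Pairs}

Theorem~\ref{thm:sweep}(b) says that half of the pairs are measured well. Part~(a)
lets us recognize such pairs without knowing their true distances.

\begin{definition}[Full algorithm]
Set $\eta=\varepsilon/7$, and let $\cE$ contain all pairs. Repeat the following until
$\cE$ is empty, for at most $\lceil2\log_2m\rceil$ rounds.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Sweep.} Choose $p$ as in Theorem~\ref{thm:sweep}. Run
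$\Theta(\log(mn/\beta))$ groups of $\lceil4(d+1)\Gamma/\eta^2\rceil$ independent sweeps.
\item \textbf{Estimate.} For $e\in\cE$ and $t\le n+1$, let $\hat z_{e,t}$ be the
median of the group averages of $Z_{e,t}$.
\item \textbf{Retire.} For each $e$ with $\hat z_{e,n+1}\ge1-5\eta$, report
$\hat z_{e,t}$ as the estimate of $D_t(e)$ for all $t\le n$, and remove $e$ from $\cE$.
\end{enumerate}
If any pair remains at the end, report failure.
\end{definition}

\subsection{Proof of the Main Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Correctness.}
Condition on the set $\cE$ at the start of a round. By Theorem~\ref{thm:sweep}(c) and
Chebyshev's inequality, a group average is within $\eta$ of $z_{e,t}$ with probability
at least $3/4$. Apply Hoeffding's inequality to the groups, and take a union bound
over pairs, values of $t$ and rounds. With probability at least $1-\beta$, every
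median satisfies $|\hat z_{e,t}-z_{e,t}|\le\eta$. Assume that this holds.

A retired pair has $1-z_{e,n+1}\le6\eta$. Theorem~\ref{thm:sweep}(a) then gives
$|\hat z_{e,t}-D_t(e)|\le7\eta=\varepsilon$. By Theorem~\ref{thm:sweep}(b), each round
retires at least half of $\cE$. Since there are fewer than $m^2$ pairs, none remains
at the end.

\textbf{Cost.}
In every round, whether or not earlier estimates were accurate,
$p|\cE|\le4dB\Gamma m\ln m/\eta$. By Lemma~\ref{lem:load}, one sweep makes
$O(mn\,d^2B^2\Gamma\eta^{-1}\log^2m)$ expected calls. The number of sweeps is
$O(d\,\Gamma\eta^{-2}\log m\log(mn/\beta))$. Multiplying, and using $B\le4n^{1/d}$ and
$\Gamma=\eta^{-d}$, gives the first bound.

For the second, put $x=\sqrt{\ln n\,\ln(1/\eta)}$. The stated choice of $d$ has
$n^{2/d}\le e^{2x}$ and $\eta^{-2d}\le\eta^{-2}e^{2x}$.
\end{proof}

\section{Practical Implementation}\label{sec:practical}

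\subsection{Integration with Decoding}

The algorithm calls $(i,u)$ only after calling $i$ at every proper prefix of $u$. If
the temporary KV entries of those prefixes are retained, each call is one ordinary
decoding step. No weights, gradients or hidden states are inspected.

\subsection{Costs Outside the Model}

The remaining arithmetic is polynomial in the parameters, but it is quadratic in $m$,
as is the output. The theorem reduces the number of forward steps only. Its powers of
$1/\varepsilon$ and $\log m$ are large, and we make no claim of a speedup at present
deployment sizes. The analysis assumes exact next-token probabilities and real
arithmetic.

\section{Related Work}\label{sec:related}

\textbf{Prefix sharing and semantic caching.}
The problem comes from Section~4 of~\cite{mag}. Existing systems match prefixes
exactly~\cite{vllm} or through learned embeddings~\cite{zzj}. Liu et al.~\cite{liu}
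represent the meaning of a prompt by its distribution over continuations, and compare
prompts by scoring sampled continuations under both.

\textbf{Distance estimation.}
Canonne and Rubinfeld~\cite{cr} estimate total variation from samples and probability
evaluations. The closest work is that of Price, Tian, Xun and Zhu~\cite{price}, who
study one pair of autoregressive models. Theorem~\ref{thm:main} improves the
dependence on $m$ obtained from pairwise estimators from quadratic to almost linear.
Sublinear algorithms for general distance matrices~\cite{ivww} control the Frobenius
error, which does not locate a single duplicate.

\textbf{Correlated sampling.}
Shared random points under the graphs of several distributions are the basis of
weighted MinHash and related couplings~\cite{broder,kt,dms}. Our sharing step starts
from this representation, but finds the owners of a point by a graph search. The
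split law comes from maximal agreement couplings~\cite{vollering}.

\textbf{Graph sampling.}
Step~1 of Proposition~\ref{prop:share} is the sampling lemma of~\cite{kkt}. Searching
a component up to a random budget follows Chazelle, Rubinfeld and
Trevisan~\cite{crt}. Sparse graphs that serve most random induced subgraphs were
studied by Goemans and Vondr\'ak~\cite{gv}. Our contributions are the use of split
mass to certify individual pairs, and the sweep in which the overlap lost to
sparsification is charged to the $\ln m$ nats that identify a session.

\section{Discussion}\label{sec:discussion}

\subsection{What the Trie Provides}

Complete sequences suffice to compare two sessions. Proposition~\ref{prop:flat} shows
that, among many sessions, they allow nothing much better than comparing every pair.
Probabilities of partial sequences add evidence that two sessions \emph{differ}, and
this evidence lies at nodes that both are still likely to reach. Many sessions can
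visit such a node together, and one call from each then measures all their pairs.

\subsection{Limitations and Open Problems}

The distance $D_n$ concerns text that the model generates itself. It gives no
guarantee after an arbitrary new user message. Our algorithm treats a batch of
sessions, and it finds the duplicates that exist without predicting how many a real
workload contains. We have not determined the optimal dependence on $\varepsilon$.

A factor $e^{O(\sqrt{\log n})}$ also remains between our bounds at fixed accuracy,
besides the powers of $\log m$. It arises from balancing $B$ against $\Gamma$, and we
have not been able to remove it.

\begin{conjecture}[Polylogarithmic overhead]
All pairwise continuation distances can be estimated to within $\varepsilon$ with
$mn\,\varepsilon^{-2}\operatorname{polylog}(mn/\varepsilon)$ calls.
\end{conjecture}

\subsection{Conclusion}

Equivalent prefixes can be identified from a model's own probabilities, with a
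guarantee, once they are compared by their continuations. At fixed accuracy this
takes $(mn)^{1+o(1)}$ model calls, and $\Omega(mn)$ are necessary. Up to a
subpolynomial factor, measuring every pair of sessions takes no more calls than
generating one continuation of each.

\end{document}
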